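# Minimax Optimal Privacy Mechanism Design from Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pointwise maximal leakage (PML) guarantee depends on the distribution of the private data, which a designer often knows only through $m$ samples. Grosse, Saeidian, Oechtering and Skoglund obtain $(\varepsilon,\delta)$-PML guarantees in this setting by paying a privacy margin of order $e^{\varepsilon}\sqrt{(N+\log(1/\delta))/m}$ on an alphabet of size $N$. We determine what an unknown distribution must cost. For bounded utilities with $M$ outputs and $e^\varepsilon\le\min\{N,M\}$, the number of samples needed to guarantee $\varepsilon$-PML with probability $1-\delta$, at a utility within $\alpha$ of the known-distribution optimum, is
$$\Theta\left(\frac{\min\{N,\,e^\varepsilon\log M\}+e^\varepsilon\log(e^\varepsilon/\delta)}{\alpha^2}\right).$$
This number stays bounded as $N$ grows, and a polynomial-time design attains it. For mutual information utility, we show that the smallest loss achievable uniformly over all alphabets decays as $m^{-1/3}$, up to a logarithmic factor.

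## I. Introduction

Pointwise maximal leakage [2] measures how much one outcome of a privacy mechanism helps an adversary. It is evaluated under the distribution $P$ of the secret. Requiring $\varepsilon$-PML under every $P$ amounts to local differential privacy (LDP) [3], and a mechanism tuned to a single $P$ can be far more useful [4]. The question is how much data a designer needs in order to collect this gain safely.

Grosse et al. [1] give a general method. They surround the empirical distribution $\hat P$ of $m$ samples by an $\ell_1$-ball of radius
$$\beta=\sqrt{\tfrac2m\big(\log(2^N-2)+\log(1/\delta)\big)},$$
which contains $P$ with probability at least $1-\delta$. Their main result [1, Thm. 4, Cor. 3] says that an $\varepsilon_0$-PML mechanism for $\hat P$ satisfies $\varepsilon$-PML throughout the ball if
$$e^{-\varepsilon_0}=e^{-\varepsilon}+\beta/2. \tag{1}$$
The margin $\varepsilon-\varepsilon_0$ is paid for in utility. Keeping it below $\alpha$ takes on the order of
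$$e^{2\varepsilon}\big(N+\log(1/\delta)\big)/\alpha^2 \tag{2}$$
samples. To our knowledge, this is the best general guarantee available for PML.

When the secret is a record with many attributes, $N$ is exponentially large and (2) is out of reach. We show that the designer does not need to learn $P$. It suffices to learn an output distribution and one multiplier per output, and then to correct the resulting mechanism on held-out samples.

### A. Overview of Contributions and Outline

- We give a correction that turns a mechanism designed for $\hat P$ into an $(\varepsilon,\delta)$-PML mechanism at the *same* $\varepsilon$. It applies to any utility and replaces the term $e^{2\varepsilon}N$ in (2) by $N+\varepsilon e^\varepsilon$ (Section III).
- Our main result, Theorem 2, gives matching upper and lower bounds on the utility loss in all of $N,M,\varepsilon,\delta$ and $m$. The lower bound holds for every design rule (Section IV).
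- For mutual information, where the output alphabet is unrestricted, we prove a rate that is free of $N$ and show that its exponent $1/3$ is optimal (Section V).

Section VI discusses related work and Section VII concludes. Longer proofs are in the Appendices.

## II. Preliminaries and Notation

Alphabets are finite, logarithms are natural, and $c,C$ denote positive universal constants that may change between occurrences. Throughout,
$$L:=e^\varepsilon\ge1,\qquad 0<\delta\le 1/8.$$
The secret $X\in\mathcal X$ has an unknown distribution $P$ of full support. We write $Pf=\sum_xP(x)f(x)$. A mechanism is a kernel $K(y|x)$ with output distribution $PK$. We compare mechanisms by the average total variation distance
$$\mathrm{TV}_P(K,K')=\sum_xP(x)\,\mathrm{TV}\big(K(\cdot|x),K'(\cdot|x)\big).$$

### A. Pointwise Maximal Leakage

A mechanism satisfies $\varepsilon$-PML with respect to $P$ [2] if
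$$K(y|x)\le L\cdot PK(y)\quad\text{for all }x,y. \tag{3}$$
Let $\mathcal M(\varepsilon,P)$ be the set of these mechanisms. For an empirical distribution we impose (3) on unseen symbols as well.

As in [1], an $(\varepsilon,\delta)$-PML guarantee means that (3) holds with probability at least $1-\delta$ over the design samples. It concerns a secret drawn independently of those samples.

### B. Utility and Regret

Given $u:\mathcal X\times\mathcal Y\to[0,1]$, define
$$U(K,P)=\sum_{x,y}P(x)K(y|x)u(x,y),\qquad V(P)=\max_{K\in\mathcal M(\varepsilon,P)}U(K,P).$$
This covers every bounded distortion measure. It also covers the sub-convex utilities of [1], [4] that arise when a receiver picks the best action in $\mathcal Y$, because by post-processing the action itself can be released.

**Definition 1.** A mechanism $K$ is *$\alpha$-good for $P$* if $K\in\mathcal M(\varepsilon,P)$ and $U(K,P)\ge V(P)-\alpha$. A *design rule* is a possibly randomized map from $m$ i.i.d. samples to a mechanism. The *minimax regret* $R=R(N,M,\varepsilon,\delta,m)$ is the infimum of all $\alpha$ with the following property: for every $u$ with $|\mathcal X|\le N$ and $|\mathcal Y|\le M$, some rule returns an $\alpha$-good mechanism with probability at least $1-\delta$ under every $P$.

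We use $V$ and "$\alpha$-good" in the same way for other utilities.

### C. Distribution Estimation

Let $\hat P$ be the empirical distribution of $n$ samples. Besides the inequalities of Chernoff, McDiarmid and Pinsker [10], we use the following facts.

- **(F1)** [5] $\Pr[\|\hat P-P\|_1\ge b]\le2^{|\mathcal X|}e^{-nb^2/2}$.
- **(F2)** (Bernstein [10]) For $f:\mathcal X\to[0,1]$, with probability at least $1-2e^{-t}$ we have $|\hat Pf-Pf|\le\sqrt{2t\,Pf/n}+t/n$.
- **(F3)** [11, Thm. 3.5] A sum of $n$ martingale differences in a Hilbert space, each of norm at most $b$, has norm at least $r$ with probability at most $2e^{-r^2/(2nb^2)}$.
- **(F4)** (Symmetrization, contraction and the VC bound [10, Chs. 11, 13]) Let $\mathcal W$ be the convex hull of the indicators of a class of VC dimension at most $v$. If $\chi$ is $\kappa$-Lipschitz on $[0,1]$, then $\mathbb E\sup_{w\in\mathcal W}|(\hat P-P)(\chi\circ w)|\le C\kappa\sqrt{v/n}$.
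- **(F5)** [12, Ch. 2] The two error probabilities of any test between $Q$ and $Q'$ sum to at least $\frac12e^{-\mathrm{KL}(Q\|Q')}$.
- **(F6)** (Fano [13]) Let $\Theta$ be uniform on $T$ values. A list of at most $\ell<T$ values computed from an observation $S$ contains $\Theta$ with probability at most $(I(\Theta;S)+\log2)/\log(T/\ell)$.

## III. Correcting Approximately Private Mechanisms

### A. Capped Mechanisms

For a distribution $q$ on the outputs, call $K$ *$q$-capped* if $K(y|x)\le Lq_y$ for all $x,y$. This can be enforced without knowing $P$. A capped mechanism can violate (3) only at outputs with $PK(y)<q_y$. The next lemma removes all violations at a cost proportional to the total deficit, uniformly in $\varepsilon$.

**Lemma 1.** Let $K$ be $q$-capped, let $d_y\ge0$ for $y\in\operatorname{supp}q$, and put $\Delta=\sum_yd_y$. There is a mechanism $K^d$ with outputs in $\operatorname{supp}q$, depending only on $(K,q,d,L)$, such that every $P$ with $PK\ge q-d$ satisfies
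$$K^d\in\mathcal M(\varepsilon,P),\qquad \mathrm{TV}_P(K,K^d)\le2\Delta.$$
Here $P$ need not have full support.

*Proof.* If $L=1$, every row of $K$ equals $q$ and we take $K^d=K$. Otherwise set
$$a_y=\frac{d_y}{(L-1)q_y+d_y},\qquad B(y|x)=a_y\big(Lq_y-K(y|x)\big),\qquad s=\frac{L\Delta}{L-1},$$
and $b(x)=\sum_yB(y|x)$. Since $a_yq_y\le d_y/(L-1)$, we have $0\le b(x)\le s$. Hence
$$K^d(y|x)=\frac{K(y|x)+B(y|x)+(s-b(x))q_y}{1+s}$$
is a mechanism. The hypothesis gives $Lq_y-PK(y)\le(L-1)q_y+d_y$. It follows that $Pb\le\Delta$ and
$$P(K+B)(y)=Lq_y-(1-a_y)\big(Lq_y-PK(y)\big)\ge q_y .$$
Together with $K+B\le Lq$, this yields
$$(1+s)K^d(y|x)\le(L+s)q_y=L(1+s-\Delta)q_y\le L(1+s)PK^d(y),$$
which is (3). Finally, $\min\{K(y|x),q_y\}\ge K(y|x)/L$ implies $\mathrm{TV}(K(\cdot|x),q)\le1-1/L$. By convexity, row $x$ moves by at most $b(x)+s(1-1/L)=b(x)+\Delta$. Averaging over $P$ completes the proof. ∎

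### B. $(\varepsilon,\delta)$-PML Guarantees from Held-Out Samples

The deficits can be bounded from data, at a cost that does not involve $N$.

**Theorem 1.** Let $K$ be $q$-capped with $|\operatorname{supp}q|\le k$. Let $\tilde P$ be the empirical distribution of $n$ samples independent of $(K,q)$. Set
$$\gamma=\sqrt{\frac{L\log(2k/\delta)}{n}},\qquad d_y=\big(q_y-\tilde PK(y)\big)_++3\gamma q_y.$$
With probability at least $1-\delta$,
$$K^d\in\mathcal M(\varepsilon,P)\quad\text{and}\quad \mathrm{TV}_P(K,K^d)\le\|PK-q\|_1+12\gamma .$$

*Proof.* If $\gamma\ge1$, then $d\ge q$, so Lemma 1 gives privacy and the distance bound is trivial. Let $\gamma<1$, $r=PK$ and $\tilde r=\tilde PK$. Apply (F2) to each function $K(y|\cdot)/(Lq_y)$. With probability at least $1-\delta$, all $y$ satisfy
$$|\tilde r_y-r_y|\le\gamma\sqrt{2r_yq_y}+\gamma^2q_y .$$
When $r_y\le q_y$, the right side is at most $3\gamma q_y$. Thus $r\ge q-d$. By Cauchy–Schwarz, $\|\tilde r-r\|_1\le3\gamma$, so $\Delta\le\frac12\|r-q\|_1+6\gamma$. Now apply Lemma 1. ∎

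This gives a replacement for the margin (1) that works with any design and any continuous utility.

**Corollary 1.** Let $|\mathcal X|=N$, and consider mechanisms with at most $N$ outputs. Choose $K\in\mathcal M(\varepsilon,\hat P)$ in any way from $n$ samples. Correct it by Theorem 1 with $q=\hat PK$, failure probability $\delta/2$ and $n$ further samples. Put
$$t=C\sqrt{\big(N+L\log(L/\delta)\big)/n}.$$
With probability at least $1-\delta$, the following hold.

1. $K^d\in\mathcal M(\varepsilon,P)$ and $\mathrm{TV}_P(K,K^d)\le t$.
2. Suppose that a utility changes by at most $\omega(t)$ when the joint distribution of $(X,Y)$ moves by at most $t$ in total variation. If $K$ is optimal for $\hat P$, then $K^d$ is $2\omega(t)$-good for $P$.

*Proof.* Let $b=\|\hat P-P\|_1$, so that $\|PK-q\|_1\le b$. By (F1) and the inequality
$$L\log N\le N+L\log L, \tag{4}$$
we have $\frac32b+12\gamma\le t$ with probability at least $1-\delta/2$. Theorem 1 then gives the first claim. It also shows that $\hat P\times K$ and $P\times K^d$ are within $t$.

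Let $K^*$ be optimal for $P$. Apply Lemma 1 under $\hat P$ with cap $PK^*$ and deficits $(PK^*-\hat PK^*)_+$. This gives a member of $\mathcal M(\varepsilon,\hat P)$ whose joint distribution under $\hat P$ is within $\frac32b$ of $P\times K^*$. Under $\hat P$, the mechanism $K$ is at least as useful as this member, which proves the second claim. ∎

For sub-convex utilities, the restriction to $N$ outputs does not change $V(P)$ [4, Thm. 1].

## IV. Optimal Mechanism Design from Samples

The term $N$ in Corollary 1 pays for overfitting in the design step. A more careful design avoids it whenever that is possible in the minimax sense.

**Theorem 2.** Let $N,M\ge2$, $m\ge1$, and
$$D=\min\{N,\,L\log M\}+L\log(L/\delta).$$
For every $\varepsilon\ge0$, a polynomial-time rule achieves
$$R\le C\min\{1,\sqrt{D/m}\}.$$
If $L\le\min\{N,M\}$, then also
$$R\ge c\min\{1,\sqrt{D/m}\}.$$

*Proof.* See Appendices A and B. ∎

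In this range, $\Theta(D/\alpha^2)$ samples are therefore necessary and sufficient for every $\alpha$ below a universal constant. The first term of $D$ is the cost of finding useful outputs. The second is the cost of certifying that about $L$ outputs are all private.

**Example 1.** Let $L\ge2$ be an integer and let $P$ be uniform. Split $\mathcal X$ into $M=L$ equal blocks $B_y$ and let $u(x,y)=\mathbb 1\{x\in B_y\}$. Releasing the block gives $V(P)=1$.

Even if $\hat P=P$, a design with margin (1) has utility at most $e^{\varepsilon_0}/L=1/(1+L\beta/2)$. It therefore needs the sample size (2) to lose only $\alpha$.

Optimizing over all mechanisms that are private on the ball [1, Sec. V] does not remove the dependence on $N$. For $m\le N/3$ the ball is the whole simplex, so the mechanism is $\varepsilon$-LDP and has utility at most $L/(2L-1)\le2/3$.

Theorem 2 reaches utility $1-\alpha$ with $O(L\log(L/\delta)/\alpha^2)$ samples, for every $N$.

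### A. A Penalized Formulation

Let $\mathcal C_q$ be the set of distributions $\nu$ on $\mathcal Y$ with $\nu\le Lq$. For $\lambda\in[0,2]^{\mathcal Y}$, define
$$h_{q,\lambda}(x)=\max_{\nu\in\mathcal C_q}\sum_y\nu_y\big(u(x,y)+\lambda_y\big),\qquad F(q,P)=\min_\lambda\Big(Ph_{q,\lambda}-\sum_yq_y\lambda_y\Big).$$

**Lemma 2.** For every distribution $P$, we have $V(P)=\max_qF(q,P)$. Some maximizer has at most $\min\{N,M\}$ support points.

*Proof.* We have
$$\min_\lambda\sum_y\lambda_y\big(PK(y)-q_y\big)=-\|PK-q\|_1. \tag{5}$$
By the minimax theorem, $F(q,P)$ is thus the maximum of $U(K,P)-\|PK-q\|_1$ over $q$-capped $K$. Lemma 1 with $d=(q-PK)_+$ shows that $F(q,P)\le V(P)$. Equality holds at $q=PK^*$ for an optimal $K^*$.

Rescaling the nonzero columns of $K^*$ by nonnegative weights preserves (3). The utility is linear in the weights, and the row sums impose $N$ linear equations. An optimal vertex therefore has at most $N$ nonzero weights. ∎

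The key statistical fact is that $F$ can be estimated uniformly over its $2M$ parameters at a cost logarithmic in $M$.

**Lemma 3.** For $n$ samples, with probability at least $1-\delta$,
$$\Gamma:=\sup_{q,\lambda}|\hat Ph_{q,\lambda}-Ph_{q,\lambda}|\le C\sqrt{\frac{\min\{N,L\log M\}+\log(1/\delta)}{n}}.$$

*Proof.* See Appendix A. ∎

### B. The Design Rule

Split the data into three parts of size $n=\lfloor m/3\rfloor$.

1. **Choose the cap.** On the first part, find a maximizer $q$ of $F(\cdot,\hat P)$ with at most $\min\{N,M\}$ support points. By the proof of Lemma 2, two linear programs suffice. Discard outputs outside $\operatorname{supp}q$.
2. **Learn the multipliers.** Let $X_1,\dots,X_n$ be the second part, and start from $\lambda_1\equiv1$. In round $t$, let $K_t(\cdot|x)\in\mathcal C_q$ attain $h_{q,\lambda_t}(x)$ for each $x$, and put $g_t(y)=K_t(y|X_t)/q_y-1$. Obtain $\lambda_{t+1}$ by clipping $\lambda_t-g_t/\sqrt{Ln}$ to $[0,2]$. Set $\bar K=\frac1n\sum_tK_t$.
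3. **Correct.** Apply Theorem 1 to $(\bar K,q)$ on the third part, with failure probability $\delta/3$.

The privacy guarantee rests on Step 3 alone.

## V. Mutual Information Utility

Mutual information is the principal utility in [1], [4]. It has no fixed output set, so Theorem 2 does not apply. Let $R_I$ be the minimax regret of Definition 1 for $U=I(X;Y)$, with no bound on either alphabet size.

**Theorem 3.** For $m\ge2L$,
$$R_I\le C\left[\Big(\frac Lm\Big)^{1/3}+\sqrt{\frac{L\log(L/\delta)}{m}}\right]\log m .$$
If also $L\ge4$, then $R_I\ge c\,(L/m)^{1/3}$.

*Proof.* See Appendix C. ∎

The bounds differ by a factor $O(\log m)$ once $m\ge L\log^3(L/\delta)$. The cube root comes from a balance: merging rare symbols into about $k$ cells loses at most $L/k$ nats, and learning the cells costs about $\sqrt{k/m}$.

## VI. Related Work

Designing for a neighborhood of the empirical distribution goes back to Wang et al. [6] and Diaz et al. [7] for average leakage measures. It is used for robust LDP in [8] and for PML in [1], the closest work to ours. These methods start from a confidence set for the whole input distribution. Later work on PML treats priors bounded away from zero [19] and worst-case utility under a given prior [20], which are different questions.

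Several of our ingredients have precedents. For a fixed output distribution, PML design is capacity-constrained optimal transport in the sense of Korman and McCann [15]. Lemma 1 plays the role of the rounding step of Altschuler, Weed and Rigollet [16], but it must preserve a density bound and work for an unknown marginal. Step 2 is online gradient descent [18] on a semi-dual transport objective, as in Genevay et al. [17]. Finite-sample bounds for regularized transport between two given marginals appear in [21], [22]. Splitting outputs into extreme points, as in Appendix C, is a standard device for extremal mechanisms [4], [9]. The lower bounds use the methods of Le Cam, Assouad and Fano [12].

## VII. Conclusion and Discussions

The utility advantage of PML over LDP can be obtained long before the data distribution can be estimated. For bounded utilities and $e^\varepsilon\le\min\{N,M\}$, Theorem 2 determines the required sample size up to universal constants. For mutual information, the sample size need not depend on any alphabet.

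**Future work**: We have not optimized constants. For $e^\varepsilon>\min\{N,M\}$ our upper bound holds, but we do not claim that it is tight. The logarithmic gap in Theorem 3 and its lower bound for $e^\varepsilon<4$ are also left open.

## Appendix A: Proof of the Upper Bound in Theorem 2

### 1) Proof of Lemma 3

Since $h_{q,\lambda}\in[0,3]$, changing one sample changes $\Gamma$ by at most $3/n$. By McDiarmid's inequality it suffices to bound $\mathbb E\Gamma$. First, $\mathbb E\Gamma\le3\,\mathbb E\|\hat P-P\|_1\le3\sqrt{N/n}$.

For the other bound, fix $x$ and let $v_y=u(x,y)+\lambda_y$. Every $\nu\in\mathcal C_q$ satisfies $\nu\{v>t\}\le\min\{1,Lq\{v>t\}\}$. Filling outputs to capacity in decreasing order of $v_y$ attains equality for all $t$ at once. Hence
$$h_{q,\lambda}(x)=\int_0^3\min\{1,Ls_t(x)\}\,dt,\qquad s_t(x)=\sum_yq_y\mathbb 1\{u(x,y)>t-\lambda_y\}. \tag{6}$$

Let $k=\lfloor L\rfloor$ and $w_t=1-(1-s_t)^k$. For $Y_1,\dots,Y_k$ i.i.d. from $q$, the number $w_t(x)$ is the probability that
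$$x\in\bigcup_{i\le k}\{x':u(x',Y_i)>t-\lambda_{Y_i}\}.$$
So $w_t$ lies in the convex hull of the indicators of the class $\mathcal A$ of unions of $k'=\min\{k,M\}$ sets of the form $\{u(\cdot,y)>a\}$, with repetitions allowed.

Suppose that $\mathcal A$ shatters $k'z$ points. Sets $\{u(\cdot,y)>a\}$ have at most $M(k'z+1)$ traces on these points. Thus
$$z\le\log_2\big(M(k'z+1)\big)\le2\log_2M+\log_2(z+1)\le2\log_2M+z/2+1 .$$
This gives $z\le6\log_2M$, so $\mathcal A$ has VC dimension at most $6L\log_2M$.

Finally, write $\min\{1,Ls\}=\chi(w)$ with $w=1-(1-s)^k$. For $s\le1/L$ we have $dw/ds=k(1-s)^{k-1}\ge k/e\ge L/(2e)$, and beyond this point $\chi$ is constant. So $\chi$ is $2e$-Lipschitz. Now (6) and (F4) give $\mathbb E\Gamma\le C\sqrt{L\log M/n}$. ∎

### 2) Analysis of the rule

A constant mechanism is $1$-good, so we may assume $m\ge3$. We allow each step a failure probability of $\delta/3$.

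*Step 1.* Since $|F(\cdot,\hat P)-F(\cdot,P)|\le\Gamma$, Lemma 2 gives
$$F(q,P)\ge V(P)-2\Gamma. \tag{7}$$

*Step 2.* Condition on $q$ and use the inner product $\langle f,g\rangle=\sum_yq_yf_yg_y$. The cap gives $\|g_t\|^2=\sum_yK_t(y|X_t)^2/q_y-1\le L$. Every $\lambda\in[0,2]^{\mathcal Y}$ satisfies $\|\lambda-1\|\le1$. Clipping does not increase the distance to $\lambda$, so with $\eta=1/\sqrt{Ln}$,
$$\|\lambda_{t+1}-\lambda\|^2\le\|\lambda_t-\lambda\|^2-2\eta\langle g_t,\lambda_t-\lambda\rangle+\eta^2L .$$
Summing yields $\sum_t\langle g_t,\lambda_t-\lambda\rangle\le\sqrt{Ln}$.

The conditional mean of $g_t$ given the past is $\bar g_t=PK_t/q-1$. Put $\xi_t=\bar g_t-g_t$. Then
$$\sum_t\langle\xi_t,\lambda_t-\lambda\rangle\le\sum_t\langle\xi_t,\lambda_t-1\rangle+\Big\|\sum_t\xi_t\Big\| .$$
Both sums on the right are martingales with increments of norm at most $2\sqrt L$, and neither depends on $\lambda$. By (F3), with probability at least $1-\delta/3$,
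$$\frac1n\sum_t\langle\bar g_t,\lambda_t-\lambda\rangle\le\Gamma':=C\sqrt{L\log(1/\delta)/n}\quad\text{for all }\lambda. \tag{8}$$
By the choice of $K_t$,
$$U(K_t,P)+\langle\bar g_t,\lambda_t\rangle=Ph_{q,\lambda_t}-\langle1,\lambda_t\rangle\ge F(q,P).$$
Average this over $t$, use (8), and minimize over $\lambda$ by (5). This gives
$$U(\bar K,P)-\|P\bar K-q\|_1\ge F(q,P)-\Gamma'. \tag{9}$$

*Step 3.* The mechanism $\bar K$ is $q$-capped and independent of the third part. By Theorem 1, (7) and (9), its correction lies in $\mathcal M(\varepsilon,P)$ and has utility at least
$$V(P)-2\Gamma-\Gamma'-12\sqrt{L\log(6\min\{N,M\}/\delta)/n}.$$
By Lemma 3 and (4), the loss is at most $C\sqrt{D/m}$. ∎

## Appendix B: Proof of the Lower Bound in Theorem 2

We use three constructions, each with a parameter $\tau\in(0,1/2]$. In each, we assume that a rule is $\alpha$-good with probability at least $1-\delta$ under every distribution, and we derive a contradiction.

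### 1) Two distributions

We claim that
$$R\ge\frac cL\min\{1,\sqrt{\log(1/\delta)/m}\}. \tag{10}$$
Let $\mathcal X=\mathcal Y=\{0,1\}$, $u(x,0)=1/2$ and $u(x,1)=x$. Write $p=P(1)$, $a=K(1|1)$, $b=K(1|0)$ and $r=PK(1)$. Then $U=\frac12+pa-\frac r2$. Put $p_\pm=(1\pm\tau)/(2L)$.

Under $p_+\le3/4$, take $a=1/4$ and $b=(1/L-p_+)/(4(1-p_+))\in[0,1/4]$. Then $r=1/(4L)$, so output $1$ satisfies (3). Output $0$ does too, because $1/4-b\le1-1/L\le L-1$. Hence $V(p_+)\ge\frac12+\frac{\tau}{8L}$.

Now let $K$ be $\alpha$-good for $p_-$, and compute $r$ under $p_-$. Then $a,b\le Lr$, and $\frac12-\alpha\le U(K,p_-)\le\frac12-\frac{\tau r}2$. It follows that
$$U(K,p_+)=U(K,p_-)+\frac{\tau(a+b)}{2L}\le\frac12+\frac{\tau r}2\le\frac12+\alpha.$$
For $\alpha<\tau/(16L)$, no mechanism is good for both distributions. The $\chi^2$-divergence of $p_+$ from $p_-$ is at most $8\tau^2$, so (F5) gives $4\delta\ge e^{-8m\tau^2}$.

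Take $\tau=\min\{1/2,\sqrt{\log(1/\delta)/(25m)}\}$. Then $e^{-8m\tau^2}>\delta^{1/3}\ge4\delta$, a contradiction.

### 2) The cost of certifying privacy

We claim that for a universal $L_0\ge4$ and $L_0\le L\le\min\{N,M\}$,
$$R\ge c\min\{1,\sqrt{L\log(L/\delta)/m}\}. \tag{11}$$
Let $r=\lfloor L/2\rfloor\ge L/3$, $\mathcal X=\mathcal Y=\{1,1',\dots,r,r'\}$ and $u=\mathbb 1\{x=y\}$. For $\theta\in\{0,1\}^r$, set
$$P_\theta(i)=(1-\tau\theta_i)/L,\qquad P_\theta(i')=1/r-P_\theta(i).$$
Start from the identity mechanism and, whenever $\theta_i=1$, redirect joint mass $\tau/L$ from input $i'$ to output $i$. Every output then has probability at least $1/L$, so (3) holds. Thus $V(P_\theta)\ge1-\tau|\theta|/L$, where $|\theta|=\sum_i\theta_i$.

*Good mechanisms leave many outputs exposed.* Call $i$ *exposed* if $K(i|i)>L\,P_{\theta'}K(i)$ for all $\theta'$ with $\theta'_i=1$. The set $J$ of exposed indices depends only on $K$.

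If $i\notin J$, then some $\theta'$ satisfies $\sum_{x\ne i}P_{\theta'}(x)K(i|x)\ge\tau K(i|i)/L$. Since $P_\theta\ge P_{\theta'}/2$, under every $P_\theta$ we get
$$\Pr[Y=i\ne X]+\Pr[X=i\ne Y]\ge\frac{\tau K(i|i)}{2L}+\frac{1-K(i|i)}{2L}\ge\frac\tau{2L}.$$
Summing over $i\notin J$ counts each error at most twice, so $1-U(K,P_\theta)\ge(r-|J|)\tau/(4L)$. For $\alpha=\tau/48$, an $\alpha$-good mechanism therefore has $r-|J|\le4|\theta|+r/4$.

Draw the $\theta_i$ independently with $\Pr[\theta_i=1]=1/64$. By Markov's inequality, $4|\theta|\le r/4$ with probability at least $3/4$. Hence $|J|\ge r/2$ with probability at least $5/8$.

*The samples leave many indices ambiguous.* The likelihood factorizes over $i$, so the $\theta_i$ remain independent given the samples and $K$. Let $\Lambda_i$ be the likelihood ratio of $\theta_i=1$ to $\theta_i=0$. Put $T=16(1+3m\tau^2/L)$, and call $i$ *ambiguous* if $\Lambda_i\ge e^{-T}$. For an ambiguous index, the posterior probability of $\theta_i=1$ is at least $e^{-T}/64$.

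Under $\theta_i=0$, the $\chi^2$ bound gives $\mathbb E[-\log\Lambda_i]\le3m\tau^2/L$, and $\mathbb E(\log\Lambda_i)_+\le\mathbb E\Lambda_i=1$. Thus $\mathbb E(-\log\Lambda_i)_+\le T/16$, and $i$ fails to be ambiguous with probability at most $1/16$. Under $\theta_i=1$, this probability is at most $e^{-T}\le1/16$. So with probability at least $3/4$, all but $r/4$ indices are ambiguous.

*Conclusion.* With probability at least $3/8$, at least $r/4$ indices are both exposed and ambiguous. This event is determined by the samples and $K$. Privacy fails if any such index has $\theta_i=1$, so
$$\delta\ge\tfrac38\big(1-\exp(-re^{-T}/256)\big).$$
As $\delta\le1/8$, this forces $re^{-T}/256\le4\delta$, and hence $e^T\ge L/(3072\,\delta)$.

Take $\tau=\min\{1/2,\sqrt{L\log(L/\delta)/(96m)}\}$. Then $e^T\le e^{16}\sqrt{L/\delta}$, a contradiction if $L_0$ is large enough.

### 3) The cost of finding useful outputs

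Let $r=\lceil L\rceil$, and let $k\ge1$ be an integer with $2rk\le N$ and $r2^k\le M$. We claim that
$$R\ge c\min\{1,\sqrt{rk/m}\}. \tag{12}$$
Let $\mathcal X=[r]\times[k]\times\{\pm1\}$. For uniformly random $\theta\in\{\pm1\}^{r\times k}$, set $P_\theta(i,j,s)=(1+\tau s\theta_{ij})/(2rk)$. The outputs are $y=(i,\sigma)\in[r]\times\{\pm1\}^k$. Let $u(x,y)=\mathbb 1\{x\in A_y\}$, where $A_y=\{(i,j,\sigma_j):j\in[k]\}$. If $H_y$ is the fraction of $j$ with $\sigma_j\ne\theta_{ij}$, then
$$P_\theta(A_y)=\frac{1+\tau-2\tau H_y}{2r}.$$

Consider the following mechanism on the outputs $y_i=(i,\theta_{i\cdot})$. On $A_{y_i}$ it releases $y_i$ with probability $L/r$, and otherwise one of the other $r-1$ outputs uniformly. On all remaining inputs it releases a uniform $y_i$. Its output is uniform, so (3) holds. Hence $V(P_\theta)\ge v:=L(1+\tau)/(2r)$.

Let $K$ be $\alpha$-good with $\alpha=\tau/100$, and put $w_y=\sum_{x\in A_y}P_\theta(x)K(y|x)$. By (3), $w_y\le v(1-\tau H_y)P_\theta K(y)$. It follows that $\sum_yw_y(1+\tau H_y)\le v$. Since $\sum_yw_y\ge v-\alpha$, we get $\sum_yw_yH_y\le\alpha/\tau$.

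Define $w^0_y$ in the same way with the uniform distribution in place of $P_\theta$. Then $(1-\tau)w^0_y\le w_y\le(1+\tau)w^0_y$, so
$$Z:=\sum_yw_y^0(1-2H_y)\ge\frac L{2r}-\alpha-\frac{4\alpha}\tau\ge\frac15 .$$
Every mechanism has $Z\ge-1$. Therefore $\mathbb EZ\ge\frac78\cdot\frac15-\frac18=\frac1{20}$.

On the other hand, $Z=\sum_{i,j}z_{ij}\theta_{ij}$, where $z_{ij}=\frac1k\sum_\sigma w^0_{(i,\sigma)}\sigma_j$ depends only on $K$ and $|z_{ij}|\le1/(rk)$. Two distributions that differ in one sign $\theta_{ij}$ have divergence $\frac\tau{rk}\log\frac{1+\tau}{1-\tau}\le\frac{3\tau^2}{rk}$. Pinsker's inequality, applied to each term, gives $\mathbb EZ\le\tau\sqrt{3m/(2rk)}$. For $\tau=\min\{1/2,\frac1{30}\sqrt{rk/m}\}$ this is less than $1/20$, a contradiction.

### 4) Combining the bounds

Let $D_0=\min\{N,L\log M\}$ and $D_1=L\log(L/\delta)$. Using (10) for $L<L_0$ and (11) otherwise gives $R\ge c\min\{1,\sqrt{D_1/m}\}$. This suffices if $D_0\le4D_1$.

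Otherwise $N\ge8L$ and $M\ge(8L)^4$. Take $k=\lfloor\min\{N/(2r),\log M\}\rfloor\ge1$. Then $2rk\le N$, $r2^k\le M^{1/4+\log2}\le M$ and $rk\ge D_0/4$. So (12) completes the proof. ∎

## Appendix C: Proof of Theorem 3

Let $K\in\mathcal M(\varepsilon,P)$ and $q=PK$. For $q_y>0$, put $f_y=K(y|\cdot)/(Lq_y)$. Then
$$0\le f_y\le1,\qquad Pf_y=1/L,\qquad\sum_yq_yf_y\equiv1/L. \tag{13}$$
Conversely, any probability weights and functions satisfying (13) define a member of $\mathcal M(\varepsilon,P)$. With $\psi(z)=z\log(1/z)\in[0,1/e]$,
$$I(X;Y)=\varepsilon-L\sum_yq_y\,P(\psi\circ f_y). \tag{14}$$

### 1) Upper bound

Let $\rho$ be the bracket in Theorem 3. A constant mechanism loses at most $\varepsilon\le\log m$, so we may assume that $\rho$ is below a small universal constant. Put $n=\lfloor m/3\rfloor\ge m/4$ and $k=\lceil L/\rho\rceil\le2L/\rho$. Since $L/m\le\rho^3$, we have $k/m\le2\rho^2$.

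*Forming cells.* Order $\mathcal X$, sort the first $n$ samples, and select every $\lceil n/(2k)\rceil$-th one. Each selected symbol is a cell, and so is each maximal run of unselected symbols. There are at most $4k+1\le5k$ cells.

Represent the samples as quantile transforms of uniform variables on $(0,1]$. By Chernoff's bound, except with probability $ke^{-n/(8k)}$, each interval $((j-1)/k,j/k]$ holds at least $n/(2k)$ of these variables, and hence a selected one. Every run then has mass at most $2/k$. The exceptional probability is at most $\delta/2$, because for small $\rho$,
$$\frac n{8k}\ge\frac{m\rho}{64L}\ge\frac{\log(L/\delta)}{64\rho}\ge\log\frac{4L}{\rho\delta}\ge\log\frac{2k}\delta .$$

*Merging loses at most $\rho$.* Take an optimal mechanism for $P$, and replace each $f_y$ by its $P$-averages over the cells. This preserves (13).

With the values on selected symbols held fixed, the values on runs lie in a cube intersected with one hyperplane. Each vertex of this polytope has at most one coordinate outside $\{0,1\}$. Write $f_y$ as a convex combination of vertices and split the output $y$ accordingly. This also preserves (13).

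In the sum subtracted in (14), the selected symbols contribute as before, and the runs now contribute at most $2L/(ek)\le\rho$. So the optimum over mechanisms that depend only on the cell is at least $V(P)-\rho$.

*Learning on cells.* Apply Corollary 1 to the cell variable, with the remaining $2n$ samples and failure probability $\delta/2$. We may take $t=C\rho$.

Two distributions on at most $A\ge2$ points at $\ell_1$-distance at most $b\le1/2$ have entropies within $b\log(A/b)$ [14, Thm. 17.3.3]. Hence mutual information admits $\omega(t)=6t\log(25k^2/(2t))$. This is at most $C\rho\log m$, since $k\le m$ and $\rho\ge m^{-1/3}$. Applying the learned mechanism to the cell of $X$ preserves both (3) and the mutual information. ∎

### 2) Lower bound

Let $H_2$ be the binary entropy. Fix $\eta\in(0,1/288]$ with $H_2(144\eta)\le1/16$. Put $k=\lceil(m/L)^{1/3}/\eta\rceil\ge1/\eta$ and $\alpha=\eta/k\ge c(L/m)^{1/3}$.

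*Construction.* Let $G=\lfloor Lk(k+1)\rfloor$ and $L'=G/(k(k+1))\in(L-k^{-2},L]$. Choose an integer $n_1\in[Lk/4,Lk/4+k)$ with $n_1\equiv G\pmod k$. Then $n_2=(G-(k+1)n_1)/k$ is an integer, and
$$\frac{n_1}k+\frac{n_2}{k+1}=L'.$$
Since $L\ge4$, we have $n_1\ge k$ and $n_2\ge k+1$. With $N=n_1+n_2$, we also have $kL'\le N\le(k+1)L'$ and $1/5\le n_1/N\le2/3$.

Let $\Theta$ be a uniformly random $n_1$-subset of $[N]$. Let $P=P_\Theta$ put mass $1/(L'k)$ on each point of $\Theta$, called *heavy*, and mass $1/(L'(k+1))$ on each other point, called *light*.

For a heavy input, release a uniformly random set of $k$ heavy points containing it. For a light input, do the same with $k+1$ light points. Every posterior is $P$ conditioned on a set of mass $1/L'$. Hence $V(P)\ge\log L'\ge\varepsilon-k^{-2}$.

*A good mechanism reveals $\Theta$.* Let $K$ be $\alpha$-good, and put $e_y=\sum_x\min\{f_y(x),1-f_y(x)\}$. The sum subtracted in (14) is at most $\alpha+k^{-2}\le2\eta/k$. Since $\psi(z)\ge\frac12\min\{z,1-z\}$ and $LP(x)\ge1/(2k)$,
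$$\sum_yq_ye_y\le8\eta. \tag{15}$$
Let $A_y=\{x:K(y|x)>\frac12\max_{x'}K(y|x')\}$. Label $y$ heavy if $|A_y|\le k$, and light otherwise. The labels depend only on $K$.

Suppose that $e_y\le1/4$. Then $f_y$ takes values in $[0,\frac14]\cup[\frac34,1]$. Some value is at least $3/4$, since otherwise $L\,Pf_y\le2e_y/k<1$. So $\mathbb 1_{A_y}$ is the rounding of $f_y$, and
$$|L'P(A_y)-1|\le e_y/k+k^{-2}.$$
Writing $a=|A_y\cap\Theta|$ and $b=|A_y\setminus\Theta|$, this gives
$$|(k+1)a+kb-k(k+1)|\le(k+1)(e_y+\eta).$$
The left side is at least $b$ if $a+b\le k$, and at least $a$ otherwise. Thus at most $(k+1)(e_y+\eta)$ points of $A_y$ disagree with the label of $y$.

The posterior mass of $x$ is $LP(x)f_y(x)\le2f_y(x)/k$. Given $Y=y$, the label therefore disagrees with the type of $X$ with probability at most
$$\tfrac2k\big((k+1)(e_y+\eta)+e_y\big)\le4(e_y+\eta).$$
The bound $4(e_y+\eta)$ holds trivially when $e_y>1/4$. By (15), the overall probability of disagreement is at most $36\eta$.

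Let $\hat\Theta$ be the set of inputs that $K$ sends to heavy outputs with probability above $1/2$. Each point of $\hat\Theta\triangle\Theta$ contributes at least $P(x)/2\ge1/(4N)$ to the disagreement. Hence $|\hat\Theta\triangle\Theta|\le144\eta N$. So a good mechanism determines a list of at most $e^{NH_2(144\eta)}\le e^{N/16}$ sets that contains $\Theta$.

*The samples do not reveal $\Theta$.* Since $|NP(x)-1|\le1/k$, the divergence of $P$ from the uniform distribution is at most $k^{-2}$. The samples therefore carry at most $m/k^2$ nats about $\Theta$. Also $\log\binom N{n_1}\ge(N/5)\log2\ge N/8$ and $N\ge kL/2$. By (F6), any rule is $\alpha$-good with probability at most
$$\frac{16(m/k^2+\log2)}N\le32\eta^3+8\eta<\frac78\le1-\delta,$$
on average over $\Theta$. Hence $R_I\ge\alpha$. ∎
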